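# The Number of Sensors Needed for $\ell_1$ Secure Estimation at Constant Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure estimation under time-varying sensor attacks is an error correction problem whose coding matrix is the observability matrix. With a Gaussian coding matrix, $\ell_1$ minimization recovers $n$ unknowns from $O(n)$ measurements even if a constant fraction of them, placed anywhere, is corrupted. Chang, Hu and Tomlin observed that observability matrices perform worse and that state feedback narrows the gap. We ask when feedback can close this gap up to constants, and show that the threshold is of order $\log n$ sensors. Necessity holds for every linear time invariant system and every decoder that minimizes a sum over time of norms of the residuals. With a fixed number of sensors, such a decoder needs a window of length $\Omega(n^{1+\gamma})$, where $\gamma>0$ depends on the fraction of errors. Sufficiency holds, for a small enough fraction, for every controllable plant whose transfer matrix has full row rank. If the closed-loop poles are real, the $\ell_1$ decoder needs order $n$ sensors, however long the window is.

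**Index Terms:** Cyber-physical systems, error correction, secure estimation, state feedback.

## I. Introduction

The sensors of a cyber-physical system often report over a network on which an attacker can alter messages. Fawzi, Tabuada and Diggavi [2] characterized when the state can be recovered if the attacked sensors are fixed. Chang, Hu and Tomlin [1] let the attacked sensors change over time. They stack the measurements and apply the $\ell_1$ decoder of Candès and Tao [3], with the observability matrix as the coding matrix. Kircher et al. [4] analyze more general loss functions with time-varying weights, and bound the estimation error through a resilience index of the given system.

The simulations in [1, Section IV] compare an ideal Gaussian coding matrix, a system with designed feedback, and a poorly designed system. The Gaussian matrix does best, and feedback recovers part of the difference. In this paper we ask whether feedback can recover all of it, up to constant factors, as the state dimension grows. This requires optimizing over all closed-loop systems, and we know of no earlier treatment. Restricted isometry results for observability matrices, such as [5], concern a different problem in which the initial state is sparse.

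### A. Contributions

Consider $n$ states, $p$ sensors and a window of $T$ steps. The attacker may corrupt a fixed fraction of the $pT$ measurements, anywhere in the window.

1. We prove that any decoder minimizing a sum over time of norms of the residuals can succeed only if $n\le e^{O(p)}T^{1-\gamma}$ (Theorem 1). The constants depend only on the fraction of errors, and the system matrices are arbitrary. Hence $pT=O(n)$ forces $p=\Omega(\log n)$.
2. We prove that with real poles, as in the design rule of [1], the $\ell_1$ decoder needs $p=\Omega(n)$ for every $T$ (Theorem 2).
3. We prove that order $\log n$ sensors suffice for a controllable plant whose transfer matrix has full row rank. A stabilizing feedback then lets the $\ell_1$ decoder correct a positive constant fraction of errors with $pT=O(n)$ (Theorem 3).

The results are asymptotic, and the constants are not optimized.

### B. Organization of the Paper

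Section II reviews the model and the earlier ideas that we use. Section III proves the lower bounds, and Section IV designs the feedback. The Appendix contains the lemmas needed in Section III.

### C. Notation

- Sums over $t$ run over $\{0,\dots,T-1\}$ unless otherwise indicated.
- $f_S$ is the restriction of a vector $f$ to the index set $S$, and $\mathbb Z_N=\mathbb Z/N\mathbb Z$.
- Eigenvalues are counted with algebraic multiplicity, and $\mathrm i=\sqrt{-1}$.
- In proofs, $O(\cdot)$ hides only absolute constants.

## II. Overview

### A. Secure Estimation as Error Correction [1]

Consider the plant
$$x^{(t+1)}=A_ox^{(t)}+Bu^{(t)},\qquad y^{(t)}=Cx^{(t)}+e^{(t)},$$
where $x^{(t)}\in\mathbb R^n$, $u^{(t)}\in\mathbb R^m$, $y^{(t)}\in\mathbb R^p$, and $e^{(t)}$ is the attack. A secure local loop applies $u^{(t)}=Gx^{(t)}$, so the closed-loop matrix is $A=A_o+BG$. A remote monitor receives
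$$Y=\Phi x^{(0)}+E,\qquad \Phi=[C;\ CA;\ \dots;\ CA^{T-1}],$$
where $Y$ and $E$ stack the measurements and the attacks. The **$\ell_1$ decoder** minimizes $\|Y-\Phi x\|_1$. The **rate** is $n/(pT)$.

**Definition 1.** A decoder *corrects a fraction $\sigma$* if $x^{(0)}$ is its unique output for every $x^{(0)}$ and every $E$ with at most $\sigma pT$ nonzero entries.

This is the attack model of [3] and of the last paragraph of [1, Section III]. At any fixed rate below one, a Gaussian coding matrix corrects a positive constant fraction with high probability [3]. This is the benchmark we wish to match.

### B. Thin Sets and Expander Codes

Our lower bound builds on harmonic analysis. Miheev, Fournier and Pigno, and Hare [6]–[8] showed that the sets of integer frequencies known as $\Lambda(r)$ sets contain no parallelepipeds of large dimension. Such sets are therefore sparse. In our terms, their argument addresses one sensor, constant weights, and simple poles at $T$-th roots of unity. We must also handle clustered poles, Jordan blocks, poles off the unit circle, vector outputs and time-varying norms. For clusters we use a volume comparison in the manner of Carl and Triebel [9].

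Our construction is an expander code [10] over the reals [11], placed on a random Cayley graph [12]. Its analysis uses the edge orientation idea of Feldman and Stein [13]. Good binary quasi-cyclic expander codes with logarithmically many blocks appear in [14]. We take the following result as given.

**Proposition 1** (Kashin [15]). *For every $\eta\in(0,1)$ there is $\kappa\ge1$ such that every $\mathbb R^p$ has a subspace $W_0$ of dimension at least $(1-\eta)p$ on which $\|w\|_2\le\kappa p^{-1/2}\|w\|_1$.*

We also use the standard packing bound: for $0<r\le1$, the unit ball of a complex normed space of dimension $d$ contains at most $(3/r)^{2d}$ points at mutual distances greater than $r$.

## III. Limits That Hold for Every Feedback

### A. Problem Formulation

Let $\|\cdot\|_{(0)},\dots,\|\cdot\|_{(T-1)}$ be arbitrary norms on $\mathbb R^p$. They may depend on the system, but not on the data. The associated **norm decoder** minimizes
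$$\sum_t\|y^{(t)}-CA^tx\|_{(t)}. \tag{1}$$
This includes the $\ell_1$ decoder with any positive weights on the measurements.

**Definition 2.** A decoder *corrects $s$ bursts* if $x^{(0)}$ is its unique output whenever $e^{(t)}\ne0$ for at most $s$ values of $t$.

A decoder that corrects a fraction $\sigma$ corrects $\lfloor\sigma T\rfloor$ bursts. To work with complex eigenvectors, define norms on $\mathbb C^p$ by
$$\|c\|_t=\frac1{2\pi}\int_0^{2\pi}\|\operatorname{Re}(e^{\mathrm i\phi}c)\|_{(t)}\,d\phi .$$
The following is the usual null space condition.

**Lemma 1.** *Suppose a norm decoder corrects $s\ge1$ bursts. Then $\Phi$ is injective, $s<T/2$, and*
$$\sum_{t\in S}\|CA^tz\|_t\le\frac12\sum_t\|CA^tz\|_t\qquad\text{for all }z\in\mathbb C^n,\ |S|\le s. \tag{2}$$

*Proof.* Let $z\ne0$ be real. Take $x^{(0)}=0$, with $e^{(t)}=CA^tz$ on $S$ and $e^{(t)}=0$ elsewhere. Comparing (1) at $0$ and at $z$ gives
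$$\sum_{t\in S}\|CA^tz\|_{(t)}<\sum_{t\notin S}\|CA^tz\|_{(t)}.$$
The case $S=\emptyset$ gives injectivity. The inequality cannot hold for both a set and its complement, so $s<T/2$. For complex $z$, apply its non-strict form to $\operatorname{Re}(e^{\mathrm i\phi}z)$ and average over $\phi$. ∎

For $a\in\mathbb R$, define the norm $\nu_a(c)=\sum_te^{at}\|c\|_t$ on $\mathbb C^p$. Let $\mathcal A$ be the set of exponents $a$ for which some $c\ne0$ satisfies
$$\sum_{t\in S}e^{at}\|c\|_t\le\tfrac23\,\nu_a(c)\qquad\text{for all }|S|\le s. \tag{3}$$

Assume (2). Suppose that some trajectory has the form
$$CA^tz=\lambda_*^t\,(c+h(t)),\qquad |\lambda_*|=e^a,\quad c\ne0,\quad \sum_te^{at}\|h(t)\|_t\le\tfrac19\nu_a(c). \tag{4}$$
Then $a\in\mathcal A$, because the left side of (3) is at most $(\frac12\cdot\frac{10}9+\frac19)\nu_a(c)$.

In particular, let $Av=\lambda v$ with $v\ne0$. Injectivity gives $Cv\ne0$, and (2) with $S=\{0\}$ gives $\lambda\ne0$. Hence $\ln|\lambda|\in\mathcal A$ for every eigenvalue $\lambda$.

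### B. Number of Sensors and Length of the Window

**Theorem 1.** *There is an absolute constant $K\ge1$ with the following property. Let $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{p\times n}$ be arbitrary. If a norm decoder with window $T$ corrects $s\ge1$ bursts, and $\rho=s/T$, then*
$$n\le\rho^{-Kp}\,T^{\,1-10^{-6}\rho^8}. \tag{5}$$

The proof uses Lemmas 2, 4 and 5 in the Appendix. They show that the poles have few distinct moduli at resolution $1/T$, that the poles cannot cluster, and that modes with nearly the same modulus and output direction have a sparse set of frequencies.

*Proof.* Recall that $\rho<1/2$. Let $J,J'\le\rho^{-O(p)}$ be the numbers defined in Lemmas 2 and 4. If $T<2J$, then $n\le pT\le2pJ$ and (5) holds. Assume therefore that $T\ge2J$.

Let $k$ be the least integer with $2^k\ge(5/\rho)^8$, and put
$$\epsilon=2^{-k}/27,\qquad N=T/\epsilon,\qquad\omega=e^{2\pi\mathrm i/N}. \tag{6}$$

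By Lemma 2, $\mathcal A$ is covered by $J/\epsilon$ intervals of length $1/N$. One of them, with center $a$, contains $\ln|\lambda|$ for at least $n\epsilon/J$ eigenvalues. Write each of these as
$$\lambda=e^a\omega^je^w,\qquad j\in\mathbb Z_N,\quad |w|\le4/N\le1/T.$$
By Lemma 4, at least $n\epsilon/(JJ')$ different values of $j$ occur. For each, choose one such eigenvalue and an eigenvector $v_j$ with $\nu_a(Cv_j)=1$.

The unit sphere of $\nu_a$ has an $\epsilon$-net of size at most $(3/\epsilon)^{2p}$. Thus there are $c$ with $\nu_a(c)=1$ and $\Lambda\subset\mathbb Z_N$ such that $\nu_a(Cv_j-c)\le\epsilon$ for $j\in\Lambda$, and
$$|\Lambda|\ge\frac{n\epsilon}{JJ'}\Big(\frac\epsilon3\Big)^{2p}\ge n\rho^{O(p)}.$$
For $t<T$ we have $|wt|\le4\epsilon$, so $|e^{wt}-1|\le8\epsilon$. Consequently
$$\sum_t\|CA^tv_j-e^{at}\omega^{jt}c\|_t\le9\epsilon\qquad(j\in\Lambda). \tag{7}$$
Lemma 5 now gives $|\Lambda|\le\rho^{-O(1)}T^{1-2^{-k}}$. Since $2^{-k}>\frac12(\rho/5)^8>10^{-6}\rho^8$, the two bounds on $|\Lambda|$ give (5). ∎

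**Corollary 1.** *Suppose a norm decoder corrects a fraction $\sigma\in(0,1)$, and put $\gamma=10^{-6}(\sigma/2)^8$. Then $n\le(2/\sigma)^{Kp}T^{1-\gamma}$. If the rate is at least $R\in(0,1)$, then*
$$p\ge\frac{\gamma\ln n-\ln(1/R)}{K\ln(2/\sigma)}.$$

*Proof.* If $\sigma T\ge1$, apply Theorem 1 with $s=\lfloor\sigma T\rfloor\ge\sigma T/2$. Otherwise $n\le pT\le p/\sigma\le(2/\sigma)^p$. For the second claim, substitute $T\le n/R$. ∎

### C. Comparison with Real Pole Placement

The design rule in [1] places the poles at distinct positive numbers. For real poles the requirement is much more severe.

**Theorem 2.** *Suppose all eigenvalues of $A$ are real and the $\ell_1$ decoder corrects $s\ge1$ bursts. Put $\ell=\lceil32T/s\rceil$. Then*
$$n\le2p\,\ell\log_2(30\ell).$$
*In particular, correcting a fixed fraction $\sigma>0$ requires $p=\Omega(n)$, uniformly in $T$.*

*Proof.* All the norms $\|\cdot\|_t$ now equal one norm $|\cdot|$. If $a\ge0$ and $S$ consists of the last $s$ times, then $\sum_{t\notin S}e^{at}\le e^{-as}\sum_te^{at}$. For $a<0$, the first $s$ times give the same bound with $e^{-|a|s}$. Hence every $a\in\mathcal A$ satisfies $|a|\le(\ln3)/s$, and so $2/s\notin\mathcal A$.

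It follows that each eigenvalue satisfies $|\lambda/\lambda_*-1|\le4/s\le\ell/(8T)$ for one of the two numbers $\lambda_*=\pm e^{2/s}$. If the claimed bound failed, Lemma 3 with $\theta=1/10$ would apply to one of them. It would give a trajectory $\lambda_*^t(c+h(t))$ with $|h(t)|\le1/10\le|c|/9$. By (4), $2/s\in\mathcal A$, a contradiction.

For the last claim, take $s=\lfloor\sigma T\rfloor$ if $\sigma T\ge1$, and use $n\le pT$ otherwise. ∎

The order $n$ is attained. Take $p=2n$, $A=I$, and $C$ injective with range in the space $W_0$ of Proposition 1 for $\eta=1/2$. By Cauchy–Schwarz, any $pT/(16\kappa^2)$ entries of $\Phi z$ carry at most a quarter of its $\ell_1$ norm. As in Section IV-B below, this implies exact recovery, also after a small perturbation that makes the poles distinct and positive.

Theorem 1 of [1] is a statement about supports, which guarantees that the sparsest explanation of the data is unique. Theorem 2 shows that the $\ell_1$ decoder does not inherit this guarantee. If $p\ge3$, the poles are real and $n/p$ exceeds an absolute constant, it cannot correct $\lceil p/2-1\rceil T$ arbitrarily placed errors for any $T$.

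### D. Discussion of the Assumptions

*The attack model matters.* The proofs use attacks on all sensors at a small fraction of the times. They do not apply when fewer than half of the sensors can be attacked at each step. In that model, three copies of one observable output let the $\ell_1$ decoder correct one error per step with $T=n$.

*The decoder class matters.* With one sensor, an observable system whose poles form a geometric progression generates a Reed–Solomon code. Algebraic decoding of exact data then corrects $\lfloor(T-n)/2\rfloor$ errors.

*The exponent $\gamma$ must tend to zero with $\sigma$.* Bourgain [16] proved that, for $r>2$, any $M$ orthonormal functions bounded by one contain at least $M^{2/r}$ functions on whose span the $L_r$ and $L_2$ norms are equivalent, with a constant depending only on $r$. Apply this to the characters of $\mathbb Z_T$ with frequencies in $(0,T/2)$, and take real parts. By Hölder's inequality, the $L_2$ and $L_1$ norms are equivalent on the resulting shift-invariant space. This gives single-sensor systems with $n\ge T^{2/r}/2$ whose $\ell_1$ decoder corrects a positive fraction depending only on $r$.

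## IV. Feedback Design

**Theorem 3.** *For every $R\in(0,1)$ there are $\sigma>0$ and $K_R$ with the following property. Let $(A_o,B)$ be controllable, and let $H(\lambda)=C(\lambda I-A_o)^{-1}B$ have rank $p$ for some $\lambda$. If*
$$n\le RpT\qquad\text{and}\qquad p\ge K_R\ln(4T),$$
*then there is a real $G$ such that $A_o+BG$ has distinct eigenvalues inside the unit circle and the $\ell_1$ decoder corrects a fraction $\sigma$. If a noise vector $V$ is also added to $Y$, every minimizer $\hat x$ satisfies $\|\Phi(\hat x-x^{(0)})\|_1\le6\|V\|_1$.*

The rank condition implies $p\le n$. So the choice $T=\lceil n/(Rp)\rceil$ has rate at least $R/2$, and $p\ge K_R\ln(8n/R)$ suffices. This matches Corollary 1 up to constants. Some condition on the plant is necessary: if all sensors read the same output, Theorem 1 applies with $p=1$.

We first construct a space of periodic output sequences and then realize it approximately by feedback.

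### A. A Space of Periodic Outputs

Take $\kappa$ and $W_0$ from Proposition 1 with $\eta=(1-R)/2$, and put
$$\delta=\frac1{64\kappa^2},\qquad\sigma=\frac{\delta^2}2,\qquad K_R=\frac{16}{\delta^2}.$$
By Cauchy–Schwarz,
$$\|w_I\|_1\le\tfrac18\|w\|_1\qquad\text{for }w\in W_0,\ |I|\le\delta p. \tag{8}$$

**Proposition 2.** *If $n\le RpT$ and $p\ge K_R\ln(4T)$, there is an $n$-dimensional shift-invariant space of sequences $f:\mathbb Z_T\to\mathbb R^p$ such that $\|f_S\|_1\le\frac14\|f\|_1$ for every set $S$ of at most $\sigma pT$ entries.*

*Proof.* Choose delays $\tau_1,\dots,\tau_p\in\mathbb Z_T$ such that
$$\Big|\sum_{i=1}^pe^{2\pi\mathrm i\tau_i\xi/T}\Big|\le\frac{\delta p}2\qquad\text{for all }\xi\in\mathbb Z_T\setminus\{0\}. \tag{9}$$
They exist because, by Hoeffding's inequality, independent uniform delays fail with probability at most $4(T-1)e^{-p\delta^2/16}<1$. Define
$$W=\big\{f:\ (f_i(t))_{i=1}^p\in W_0\ \text{ and }\ (f_i(t-\tau_i))_{i=1}^p\in W_0\ \text{ for all }t\big\}.$$
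This space is shift invariant, and $\dim W\ge(1-2\eta)pT\ge n$.

Regard the entry $(i,t)$ as an edge from a left vertex $t$ to a right vertex $t+\tau_i$. For $f\in W$, the values on the edges at each vertex form a vector in $W_0$. By (9) and Parseval's identity, the number of edges between a left set $U$ and a right set $U'$ is at most
$$\frac{p|U||U'|}T+\frac{\delta p}2\sqrt{|U||U'|}.$$

Let $0<|S|\le\sigma pT$. We claim that some vertex meets at least one and at most $\delta p$ edges of $S$. Otherwise, the sets $U,U'$ of endpoints of $S$ both have size less than $|S|/(\delta p)$, and
$$|S|<\frac{|S|^2}{\delta^2pT}+\frac{|S|}2\le|S|,$$
which is impossible.

Assign to such a vertex all its edges in $S$, delete them from $S$, and repeat. Each vertex is used at most once and receives at most $\delta p$ edges. Now sum (8) over the vertices. Every edge has two endpoints, so $\|f_S\|_1\le\frac28\|f\|_1$.

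Finally, the shift is orthogonal, so $W$ is a direct sum of invariant lines and planes. We can include at least one line, spanned by a constant sequence with value in $W_0$. Hence $W$ has an invariant subspace of dimension exactly $n$. ∎

### B. Realization by Feedback

We use the Sylvester equation method of pole assignment [17].

*Proof of Theorem 3.* In a basis of the space from Proposition 2, let $A_*$ be the shift and let $C_*$ be evaluation at time zero. The observability matrix of $(A_*,C_*)$ satisfies
$$\|(\Phi z)_S\|_1<\tfrac13\|\Phi z\|_1\qquad\text{for all }z\ne0,\ |S|\le\sigma pT. \tag{10}$$
By compactness of the unit sphere, (10) persists under small changes of the pair.

Multiply $A_*$ by a number slightly below one and then perturb it. We may thus assume that its eigenvalues are distinct, lie inside the unit circle, and avoid both the eigenvalues of $A_o$ and the finitely many points where $H$ has rank less than $p$.

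For each $U\in\mathbb R^{m\times n}$, the equation
$$XA_*-A_oX=BU$$
has a unique solution $X(U)$, which is linear in $U$. We need two properties of this solution.

First, $U\mapsto CX(U)$ is onto. Indeed, if $A_*v=\lambda v$, then $CX(U)v=H(\lambda)Uv$. The eigenvectors form a basis and each $H(\lambda)$ is onto, so the map is onto over $\mathbb C$. It has real coefficients, so it is also onto over $\mathbb R$.

Second, $\det X(U)$ is a nonzero polynomial in $U$. By controllability, some $A_o+BG_0$ has the same distinct eigenvalues as $A_*$. Then $(A_o+BG_0)X_0=X_0A_*$ for a real invertible $X_0$, and $X(G_0X_0)=X_0$.

We can therefore choose $U$ so that $X=X(U)$ is invertible and $CX$ is arbitrarily close to $C_*$. Put $G=UX^{-1}$. Then $A=XA_*X^{-1}$ and $CA^tX=(CX)A_*^t$, so the closed loop satisfies (10).

Let $S$ be the support of $E$, and put $f=\Phi(\hat x-x^{(0)})$. Optimality gives $\|E+V-f\|_1\le\|E+V\|_1$, hence
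$$\tfrac13\|f\|_1\le\|f_{S^c}\|_1-\|f_S\|_1\le2\|V\|_1.$$
This is the noise bound. When $V=0$ it gives $\hat x=x^{(0)}$, since (10) makes $\Phi$ injective. ∎

The resulting poles lie near the unit circle. This cannot be avoided, since the proof of Theorem 2 shows that an $\ell_1$ decoder correcting $s$ bursts needs $|\lambda|\ge3^{-1/s}$ for every pole, real or complex. We make no claim about the size of $G$.

## V. Conclusion

Against arbitrarily placed errors, norm decoders need order $\log n$ sensors to combine a constant rate with a constant correctable fraction. For controllable plants with a transfer matrix of full row rank, feedback and the ordinary $\ell_1$ decoder attain this order. With real poles, the $\ell_1$ decoder needs order $n$ sensors. We have not determined the best exponent in Theorem 1, nor whether feedback can attain the exact Gaussian error fraction when $p/\log n\to\infty$.

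## Appendix: Lemmas for Theorems 1 and 2

Throughout, a norm decoder corrects $s\ge1$ bursts and $\rho=s/T$. Thus the conclusions of Lemma 1 hold.

**Lemma 2.** *Put*
$$r=\lceil4p/\rho\rceil,\qquad L=\big\lceil4p^2(4/\rho)^{p+1}\ln(8p/\rho)\big\rceil,\qquad J=2rL.$$
*If $T\ge2J$, then $\mathcal A$ is covered by $J$ intervals of length $1/T$.*

*Proof.* It suffices to show that $\mathcal A$ contains no $r$ points at mutual distances greater than $L/T$. Suppose $a_1,\dots,a_r$ are such points. Choose vectors $c_j$ satisfying (3), scaled so that $\mu_j(t)=e^{a_jt}\|c_j\|_t$ sums to one. Let
$$F_j=\{t:\ 1/(4T)\le\mu_j(t)\le2/s\}.$$
The times with $\mu_j(t)\ge1/(4T)$ carry mass at least $3/4$, so by (3) there are more than $s$ of them. Fewer than $s/2$ times have $\mu_j(t)>2/s$. Hence $|F_j|\ge s/2$.

Let $u(t)$ be the number of sets $F_j$ containing $t$. Its mean is at least $\rho r/2$. Each $t$ lies in the intersection of at least $\max(u(t)-p,0)^{p+1}$ ordered tuples of $p+1$ sets with distinct indices. By Jensen's inequality and $p\le\rho r/4$, these counts sum to at least $T(\rho r/4)^{p+1}$. There are at most $r^{p+1}$ tuples, so some $p+1$ of the sets have an intersection $F$ with
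$$|F|\ge T(\rho/4)^{p+1}. \tag{11}$$

The corresponding vectors in $\mathbb C^p$ satisfy a nontrivial relation $\sum_j\beta_jc_j=0$. For each $t$, the largest of the numbers
$$|\beta_j|\,\|c_j\|_t=|\beta_j|e^{-a_jt}\mu_j(t)$$
is therefore at most $p$ times the second largest. On $F$, the ratio of any two of these $\mu_j(t)$ is at most $8/\rho$. Thus each $t\in F$ satisfies
$$\big|\ln|\beta_j/\beta_l|-(a_j-a_l)t\big|\le\ln(8p/\rho)$$
for some $j\ne l$ with $\beta_j\beta_l\ne0$.

There are at most $p^2$ such unordered pairs. Each confines $t$ to an interval of length less than $2T\ln(8p/\rho)/L$. Hence $|F|<p^2+\frac12T(\rho/4)^{p+1}$. Since $T\ge L\ge2p^2(4/\rho)^{p+1}$, this contradicts (11). ∎

The next lemma shows that a large cluster of poles can imitate a mode at any nearby point $\lambda_*$, whether or not $\lambda_*$ is a pole.

**Lemma 3.** *Let $|\cdot|$ be a norm on $\mathbb C^p$, let $\ell\ge1$ be an integer, and let $0<\theta<1$ and $\lambda_*\ne0$. Suppose more than $p\ell\log_2(3\ell/\theta)$ eigenvalues of $A$ satisfy $|\lambda/\lambda_*-1|\le\ell/(8T)$. Then some $z\in\mathbb C^n$ satisfies*
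$$CA^tz=\lambda_*^t(c+h(t)),\qquad|c|\ge1-\theta,\qquad|h(t)|\le\theta\quad(0\le t<T).$$

*Proof.* Let $Z$ be the sum of the generalized eigenspaces of these eigenvalues, and let $d=\dim Z$. For $z\in Z$ put
$$g_z(t)=\lambda_*^{-t}CA^tz,\qquad\|z\|=\max_{0\le t<T}|g_z(t)|.$$
This is a norm because $\Phi$ is injective.

The operator $M=T(A/\lambda_*-I)$ on $Z$ satisfies $|\det M|\le(\ell/8)^d$ and $g_{Mz}(t)=T(g_z(t+1)-g_z(t))$. Hence
$$|g_z(t)-g_z(t')|\le\frac{|t-t'|}T\|Mz\|\qquad(0\le t,t'<T). \tag{12}$$
If some unit vector $z$ has $\|Mz\|\le\theta$, then $c=g_z(0)$ proves the lemma. Suppose there is none. Then $M$ is invertible and $\|M^{-1}\|\le1/\theta$.

Group the times by the value of $\lfloor\ell t/T\rfloor$. This gives at most $\ell$ blocks of diameter less than $T/\ell$. Choose one time in each block, and let $Z_1$ consist of the $z$ for which $g_z$ vanishes at all chosen times. By (12), $\|z\|\le\|Mz\|/\ell$ on $Z_1$. So $Z_0=MZ_1$ has codimension at most $p\ell$, and $\|M^{-1}v\|\le\|v\|/\ell$ for $v\in Z_0$.

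In the unit ball of $Z$, choose a maximal family $z_j$ whose images in $Z/Z_0$ are at mutual distances greater than $\theta/\ell$. It has at most $(3\ell/\theta)^{2p\ell}$ members. Every $z$ in the unit ball can be written as
$$z=z_j+v+w,\qquad v\in Z_0,\quad\|v\|\le3,\quad\|w\|\le\theta/\ell.$$
Then $\|M^{-1}z-M^{-1}z_j\|\le4/\ell$. The image of the unit ball under $M^{-1}$ is thus covered by the balls of radius $4/\ell$ around the points $M^{-1}z_j$. Comparing volumes in real dimension $2d$ gives
$$(8/\ell)^{2d}\le|\det M|^{-2}\le(3\ell/\theta)^{2p\ell}(4/\ell)^{2d}.$$
Therefore $d\le p\ell\log_2(3\ell/\theta)$, a contradiction. ∎

**Lemma 4.** *Let $T\ge2J$ and $\lambda_0\ne0$. At most $J'=32pJ\log_2(960pJ)$ eigenvalues of $A$ have the form $\lambda_0e^w$ with $|w|\le1/T$.*

*Proof.* By Lemma 2, there is $a\notin\mathcal A$ with $\big|a-\ln|\lambda_0|\big|\le J/T$. Put $\lambda_*=e^a\lambda_0/|\lambda_0|$. Each eigenvalue in question equals $\lambda_*e^{w'}$ with $|w'|\le2J/T\le1$, so $|\lambda/\lambda_*-1|\le4J/T$.

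Choose vectors $b_1,\dots,b_p$ with $\nu_a(b_i)=1$ that maximize $|\det(b_1,\dots,b_p)|$. Let $|c|$ be the largest modulus of a coordinate of $c$ in this basis. Cramer's rule gives $|c|\le\nu_a(c)$.

If there were more than $J'$ such eigenvalues, Lemma 3 would apply with $\ell=32J$ and $\theta=1/(10p)$. The resulting trajectory would satisfy
$$\sum_te^{at}\|h(t)\|_t\le\theta\sum_{i=1}^p\nu_a(b_i)=\frac1{10}\le\frac19\nu_a(c).$$
By (4), $a\in\mathcal A$, a contradiction. ∎

**Lemma 5.** *Let $k,\epsilon,N,\omega$ be as in (6). If $\nu_a(c)=1$ and vectors $v_j$, $j\in\Lambda\subset\mathbb Z_N$, satisfy (7), then $|\Lambda|\le\rho^{-O(1)}T^{1-2^{-k}}$.*

*Proof.* For $\phi$ uniform on $[0,2\pi]$,
$$\mathbb E|1+e^{\mathrm i\phi}|=\frac4\pi,\qquad\mathbb E|1+e^{\mathrm i\phi}|^{1/2}=\frac{\Gamma(3/2)}{\Gamma(5/4)^2}=1.0787\ldots \tag{13}$$
By the Weierstrass theorem, we can fix a trigonometric polynomial $Q(\phi)\ge|1+e^{\mathrm i\phi}|^{1/2}$ with mean at most $1.08$. Let the integer $D$ bound both its degree and the sum of the moduli of its coefficients. Then $D$ is an absolute constant. Put
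$$\Delta=D^k/\epsilon,\qquad b=2\Delta D(2D+1)^k.$$
Both $b$ and $1/\epsilon$ are $\rho^{-O(1)}$. It therefore suffices to derive a contradiction from
$$|\Lambda|\ge2bN^{1-2^{-k}}. \tag{14}$$

*Step 1: a cube of frequencies.* We follow the proof of Szemerédi's cube lemma [18], avoiding near-relations among the steps. Start with $\Lambda_0=\Lambda$. Given $d_1,\dots,d_{l-1}$, call $d\in\mathbb Z_N$ *forbidden* if
$$\operatorname{dist}(m_1d_1+\dots+m_{l-1}d_{l-1}+m_ld,\ N\mathbb Z)<\Delta$$
for some integers $|m_i|\le D$ with $m_l\ne0$. Multiplication by $m_l$ on $\mathbb Z_N$ is at most $D$-to-one, so at most $b$ values are forbidden.

We have $\sum_d|\Lambda_{l-1}\cap(\Lambda_{l-1}-d)|=|\Lambda_{l-1}|^2$. If $|\Lambda_{l-1}|\ge2b$, forbidden values contribute at most half of this sum. So we can choose $d_l$, not forbidden, such that $\Lambda_l=\Lambda_{l-1}\cap(\Lambda_{l-1}-d_l)$ satisfies
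$$\frac{|\Lambda_l|}{2N}\ge\Big(\frac{|\Lambda_{l-1}|}{2N}\Big)^2.$$
By (14) and induction, $|\Lambda_l|\ge2bN^{1-2^{l-k}}\ge2b$ for all $l\le k$. Choose $j_0\in\Lambda_k$. Then $j(I)=j_0+\sum_{l\in I}d_l$ belongs to $\Lambda$ for every $I\subset\{1,\dots,k\}$.

*Step 2: a trajectory close to a product.* For phases $\phi_1,\dots,\phi_k$, put
$$z=\sum_I\Big(\prod_{l\in I}e^{\mathrm i\phi_l}\Big)v_{j(I)},\qquad P(t)=\prod_{l=1}^k\big|1+e^{\mathrm i\phi_l}\omega^{d_lt}\big|,\qquad\mu(t)=e^{at}\|c\|_t.$$
The weights $\mu(t)$ sum to one. Expanding the product and using (7) gives
$$\sum_t\Big|\,\|CA^tz\|_t-\mu(t)P(t)\Big|\le9\epsilon\,2^k=\frac13.$$
Hence (2) implies, for every $|S|\le s$,
$$\sum_t\mu(t)P(t)\le1+2\sum_{t\notin S}\mu(t)P(t). \tag{15}$$

*Step 3: the product is concentrated on few times.* We have $P(t)^{1/2}\le\prod_lQ(\phi_l+2\pi d_lt/N)$. Expand the right side. The term with all indices zero is at most $1.08^k$. Every other term is a multiple of $\omega^{\xi t}$ with $\operatorname{dist}(\xi,N\mathbb Z)\ge\Delta$, because no $d_l$ was forbidden. For such $\xi$,
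$$\Big|\frac1T\sum_t\omega^{\xi t}\Big|\le\frac N{2T\Delta}=\frac1{2D^k}.$$
The moduli of the coefficients sum to at most $D^k$. Thus, for every choice of phases,
$$\frac1T\sum_tP(t)^{1/2}\le1.08^k+\frac12\le2\cdot1.08^k.$$

Let $S$ consist of $s$ times at which $P$ is largest. Then $P(t)^{1/2}\le2\cdot1.08^k/\rho$ outside $S$, and (15) gives
$$\sum_t\mu(t)P(t)\le1+\frac4\rho\,1.08^k\sum_t\mu(t)P(t)^{1/2}.$$
Average this inequality over independent uniform phases. By (13),
$$(4/\pi)^k\le1+\frac4\rho\,1.08^{2k}<\frac5\rho\,1.08^{2k}.$$
But $(4/\pi)/1.08^2>1.091>2^{1/8}$. So $2^{k/8}<5/\rho$, contradicting the choice of $k$. ∎
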